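# The Cost of Learning One Pairwise Difference with a Faulty Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint alignment, $n$ items carry hidden labels in $\mathbb Z_k$. A query on a pair returns the difference of its labels with probability $\frac1k+\delta$, and a uniformly random wrong value otherwise. No pair can be queried twice. The algorithm of Larsen, Mitzenmacher and Tsourakakis rests on a subroutine that learns one prescribed difference with the help of the other items. We determine the query complexity of this task at constant error probability, for all $k\ge2$ and $0<\delta\le1/4$. Given enough items, it is
$$\Theta\!\left(\frac{\log^2k}{\delta^2\log^2(1+k\delta)}\right).$$
The lower bound holds for adaptive algorithms and for every $n$. The matching algorithm is non-adaptive and uses exhaustive search on a seed set. When $k\delta\to\infty$ and $k\delta=k^{o(1)}$, we also find the leading constant: the best success probability jumps from $o(1)$ to $1-o(1)$ at $2\ln^2k/(\delta\ln(k\delta))^2$ queries.

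## 1 Introduction

Joint alignment asks for the orientations of many views of an object, given unreliable measurements of their relative orientations. Formally, there is a set $V$ of $n$ nodes and an unknown assignment $g:V\to\mathbb Z_k$. Each pair may be queried once, and the answer is
$$Y(u,v)=-Y(v,u)=g(u)-g(v)+\eta_{uv}\pmod k.$$
The noise values of different pairs are independent, with
$$\Pr[\eta_{uv}=i]=\begin{cases}\frac1k+\delta,& i=0,\\[2pt] \frac1k-\frac{\delta}{k-1},& i\ne0,\end{cases}\qquad 0<\delta\le\tfrac14 .$$

Larsen, Mitzenmacher and Tsourakakis [LMT19] recover $g$ by aligning a small seed and then labeling the other nodes by plurality votes. To align the seed they need the difference $g(a)-g(b)$ of two prescribed nodes. Their Lemma 2.5 finds it from paths of length two, with error probability $n^{-2}$, using $O\big((\frac1{k\delta^4}+\frac1{\delta^2})\log n\big)$ queries. This step is the reason for their assumption $\delta\ge(\log n/nk)^{1/4}$, and their lower bound does not apply to it. We ask how far it can be improved: *how many queries does it take to learn $g(a)-g(b)$, if they may be adaptive and may involve any number of other nodes?*

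**Related Work.** Exact recovery of all labels is studied in [CSG16, CC18, LMT19]. For clustering with a faulty oracle, Xia and Huang [XH22] prove an adaptive lower bound of $\Omega(n\log n/\delta^2)$. Their algorithm, like that of Peng and Zhang [PZ21], pays an additive term proportional to $\delta^{-4}$ to build a seed. Lower bounds for exact recovery measure the cost per node and do not detect such a start-up cost.

The closest results concern a query graph that is fixed in advance. The information-percolation method of Abbe and Boix-Adserà [AB20] and Polyanskiy and Wu [PW18] bounds the information about $g(a)-g(b)$ by a connection probability. Counting paths then gives a non-adaptive lower bound of $\Omega(1/(k^2\delta^4))$ for $\delta\le1/2k$. The method compares the oracle with one that erases most answers. That comparison is too generous for adaptive algorithms, which could follow the unerased edges. For the complete graph and fixed $k$, Perry, Wein, Bandeira and Moitra [PWBM16] show that the signal becomes detectable at $\Theta(\log k/(k\delta^2))$ nodes. Our upper bound combines their exhaustive search with the seed scheme of [LMT19].

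Adaptive lower bounds are known for other tasks with binary labels. These include regret in pair matching [GILL19], where the scale $\delta^{-4}$ also appears, and detection on hidden sparse graphs [CKK+18, WX26].

**Our Results.** Throughout, let
$$\theta=\frac{k\delta}{k-1},\qquad \lambda=k\theta,\qquad m=\frac{\ln k}{\theta\ln(1+\lambda)}.$$
Query budgets are worst case. If $n$ is at least a large constant times $m$, then $O(m^2)$ non-adaptive queries find $g(a)-g(b)$ with probability $9/10$ (Theorem 2.6). The running time is exponential in $m\log k$.

Our main contribution is the matching lower bound (Theorem 2.7). For every $n$, an adaptive algorithm with $o(m^2)$ queries succeeds on a uniformly random $g$ with probability at most $1/k+o(1)$. Given enough nodes, the complexity is therefore as follows.

| Range | Queries for one difference |
|---|---|
| $\delta\le 1/2k$ | $\Theta\big(\log^2k/(k^2\delta^4)\big)$ |
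| $1/2k\le\delta\le1/4$ | $\Theta\big(\log^2k/(\delta\log(1+k\delta))^2\big)$ |
| $k\delta\to\infty$ and $k\delta=k^{o(1)}$ | $(2+o(1))\ln^2k/(\delta\ln(k\delta))^2$ |

For $\delta\le1/2k$, the factor $1/(k\delta^4)$ in [LMT19] can thus be lowered by $\Theta(k/\log^2k)$ and no further. At constant error, adaptivity saves at most a constant factor, and in the last range it does not even change the leading constant. The main tool for small $\delta$ is a sixth-moment potential. It bounds the likelihood function of an adaptive algorithm by a subgraph count in the graph that the algorithm happens to query.

## 2 Proposed Method

### 2.1 Preliminaries

We use an equivalent description of the oracle. Each query is independently a *hit* with probability $\theta\le1/2$. A hit returns the true difference, and any other query returns a uniform element of $\mathbb Z_k$. Put $d=\theta m=\ln k/\ln(1+\lambda)$. Then $d\ge1$ and $d\lambda\ge\ln k$.

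We need three inequalities. The first is Bennett's inequality with variance bound $1/k$.

**Lemma 2.1.** *Let $L(x)=(1+x)\ln(1+x)-x$. If $q\le1/k$ and $x>0$, then*
$$\Pr[\mathrm{Bin}(M,q)\ge(q+x)M]\le\exp(-M\,L(kx)/k).$$

The second bounds a subgraph count. For an edge set $F$, let $V(F)$ be its set of endpoints. Call $F$ *admissible for $S$* if $S\subseteq V(F)$ and every node of degree one in $F$ lies in $S$. For a simple graph $G$, a parameter $\beta>0$ and $\gamma=k^{-1/4}$, define
$$\varphi_G(S)=\gamma^{-|S|/2}\sum_{F\subseteq G\text{ admissible for }S}\beta^{|F|}\gamma^{|V(F)|}.$$

**Lemma 2.2.** *Suppose that $G$ has at most $T$ edges, $\beta\le1/16$, and $x:=2^{14}\beta^2T/\ln^2k\le1/2$. Then $\varphi_G(\{a,b\})\le4\sqrt x$.*

The third says that no algorithm can make its hits much denser than they would be in a clique.

**Lemma 2.3.** *For each $\varepsilon\in(0,1/2]$ there is a $d_0$ such that the following holds for $d\ge d_0$ and $s_0\ge1$. Let an adaptive algorithm make $T\le2(1-\varepsilon)^2m^2$ queries. With probability at least $1-e^{-dm/2}-2e^{-s_0}$, there are at most $4dm$ hits, and every set of $s\ge s_0$ nodes spans at most $(1-\varepsilon/2)ds$ hits.*

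Lemmas 2.2 and 2.3 are proved in Section 2.4.

### 2.2 Upper bound: Proposed Algorithm

The algorithm labels a clique by maximum likelihood and lets it vote on $a$ and $b$.

> **Algorithm 1: Learning one difference**
> 1. Choose $S\subseteq V\setminus\{a,b\}$ of size $s$.
> 2. Query all pairs inside $S$ and all pairs between $\{a,b\}$ and $S$.
> 3. Find a labeling $\hat g:S\to\mathbb Z_k$ that agrees with the most answers inside $S$.
> 4. For $u\in\{a,b\}$, let $\hat g(u)$ be the most frequent value of $\hat g(v)+Y(u,v)$ over $v\in S$.
> 5. Return $\hat g(a)-\hat g(b)$.

Fix $0<\alpha\le1/10$. Put $I=L((1-5\alpha)\lambda)/k$ and $\mu=s\theta\min(1,\lambda)$, and assume
$$sI\ge2\ln k+4/\alpha,\qquad \alpha^4\mu\ge2.\tag{1}$$
Let $q=(1-\theta)/k$ and $p=q+\theta$. Note that $s\theta^2/p\ge\mu/2$.

**Lemma 2.4 (Learning the seed).** *With probability at least $1-2e^{-s}$, some shift of $\hat g$ equals $g$ on all but at most $\alpha s$ nodes of $S$.*

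*Proof.* The number of correct answers across a fixed cut of $S$ is binomial with mean at most $ps^2/4$. By a Chernoff bound, it falls more than $\alpha^2\theta s^2$ below its mean with probability at most $e^{-\alpha^4\mu s}\le e^{-2s}$. So with probability at least $1-e^{-s}$ this happens for no cut.

On that event, every partition of $S$ with $M$ crossing pairs has at least $pM-2\alpha^2\theta s^2$ correct crossing answers. To see this, average over the cuts obtained by 2-coloring its parts at random.

Now fix a labeling $g'$ and partition $S$ by the value of $g'-g$. Suppose that the largest part misses $r\ge\alpha s$ nodes. Then $M\ge sr/2\ge\alpha s^2/2$, so on the event above $g$ agrees with at least $(q+(1-4\alpha)\theta)M$ crossing answers. The two labelings agree with the same non-crossing answers, and $g'$ agrees with $\mathrm{Bin}(M,q)$ crossing ones. By Lemma 2.1 and (1), this binomial reaches the required value with probability at most $e^{-srI/2}\le k^{-r}e^{-2s}$.

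Up to shifts there are at most $\binom srk^r$ such labelings. Summing over $r$ gives at most $2^se^{-2s}\le e^{-s}$. ∎

**Lemma 2.5 (Voting with an imperfect seed).** *Condition on the answers inside $S$, and suppose that $\hat g=g$ on all but at most $\alpha s$ nodes of $S$. For $u\in\{a,b\}$, we have $\hat g(u)\ne g(u)$ with probability at most $6/(\alpha^2\mu)+e^{-4/\alpha}/k$.*

*Proof.* Consider the hits at correctly labeled seed nodes, the hits at the other seed nodes, and the non-hit votes for $g(u)$. These three counts have means at least $(1-\alpha)\theta s$, at most $\alpha\theta s$, and exactly $qs$, respectively. Each has variance at most $ps$. By Chebyshev's inequality, all three are within $\alpha\theta s$ of their means except with probability $6/(\alpha^2\mu)$.

In that case $g(u)$ gets at least $qs+(1-3\alpha)\theta s$ votes. To match this, another value needs $qs+(1-5\alpha)\theta s$ non-hit votes. By Lemma 2.1, some value gets that many with probability at most $ke^{-sI}\le e^{-4/\alpha}/k$. ∎

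It remains to choose $s$. The algorithm makes $\binom s2+2s$ queries, and its output is unaffected by shifting $\hat g$.

First take $\alpha=1/10$. Since $L(x)\ge\frac x2\ln(1+x)$, we have $I\ge\ln k/(8m)$. Also $\mu\ge(s/m)\ln2$. So if $s$ is a large constant times $m$, then (1) holds and the error probability is below $1/10$.

Next suppose that $\lambda\to\infty$ and $\lambda=k^{o(1)}$. Then $I=(1-5\alpha-o(1))\ln k/m$ and $d\to\infty$. Take $s=\lceil(2+\varepsilon/4)m\rceil$, with $\alpha$ small in terms of $\varepsilon$. Then (1) eventually holds and $\mu\to\infty$. We have proved the following.

**Theorem 2.6.** *For every assignment $g$:*

1. *There is an absolute constant $C$ such that, if $n\ge Cm$, Algorithm 1 finds $g(a)-g(b)$ with probability at least $9/10$ using at most $Cm^2$ queries.*
2. *Fix $\varepsilon\in(0,1)$. If $\lambda\to\infty$, $\lambda=k^{o(1)}$ and $n\ge3m$, it does so with probability $1-o(1)$ using at most $(2+\varepsilon)m^2$ queries.*

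If $n$ is at least a large constant times $m\log n$, a majority over $O(\log n)$ disjoint seeds gives the error probability $n^{-2}$ used in [LMT19], with $O(m^2\log n)$ queries.

### 2.3 Lower bound

**Theorem 2.7.** *Let $g$ be uniformly random. The following hold for every $n$ and every adaptive, possibly randomized algorithm.*

1. *For each $\varepsilon>0$ there is a $c>0$ such that, for all $k\ge 2$ and $0<\delta\le1/4$, an algorithm with at most $cm^2$ queries finds $g(a)-g(b)$ with probability at most $1/k+\varepsilon$.*
2. *For each $\varepsilon>0$ there is an $\eta>0$ such that, if $1\le\lambda\le k^\eta$, an algorithm with at most $(2-\varepsilon)m^2$ queries succeeds with probability $o(1)$, uniformly as $k\to\infty$.*

**Simplifying the Algorithm.** By fixing its coins, we may assume that the algorithm is deterministic. By adding queries on dummy nodes, we may assume that it makes exactly $T\ge1$ queries.

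Let $e_t=\{u_t,v_t\}$ be the $t$-th query, $Y_t$ its answer, and $G_t=\{e_1,\dots,e_t\}$. Let $\mathbf Q$ be the law under which the answers are independent and uniform. Given $g$, the first $t$ answers have the following density with respect to $\mathbf Q$:
$$W_t(g)=\prod_{i\le t}(1+\psi_i(g)),\qquad \psi_i(g)=\theta\big(k\mathbf 1[g(u_i)-g(v_i)=Y_i]-1\big).$$
We treat three ranges of $\lambda$ in turn.

**Small Bias.** Assume $\lambda\le1$. Expand $W_t$ in the characters of $\mathbb Z_k^V$. Let $W_t^S$ be the part formed by the characters whose frequency is nonzero exactly on $S$. Norms are $L^2$ norms for uniform $g$.

Put $\kappa=k\theta^2\le1/k$, $\beta=K\kappa$ and $\tau=\beta\gamma$, where $K\ge1$ is an absolute constant fixed below. Define
$$f_t(S)=\gamma^{|S|}\|W_t^S\|^2,\qquad \Psi_t=\sum_{S\subseteq V}\frac{f_t(S)^3}{\varphi_{G_t}(S)},$$
with $0/0=0$. We will see that a numerator vanishes whenever its denominator does. Note that $\Psi_0=1$.

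**Lemma 2.8.** *If $\beta\le1$, then $\mathbb E_{\mathbf Q}[\Psi_t\mid Y_1,\dots,Y_{t-1}]\le(1+\tau^2)\Psi_{t-1}$.*

*Proof.* Condition on the past, which determines $e=e_t=\{u,v\}$. Fix $R\subseteq V\setminus e$. It suffices to prove the inequality for the sum over the four sets $R\cup A$ with $A\subseteq e$. Write $W_A,f_A,\varphi_A$ for the quantities at $R\cup A$ before the query, and add a prime for those after it.

*Step 1: the numerators.* With $\omega=\exp(2\pi i/k)$,
$$\psi_t=\theta\sum_{j\neq0}\omega^{j(g(u)-g(v)-Y_t)}.$$
Multiplying by a term of this sum changes the frequencies at both $u$ and $v$, and no others. Hence
$$W_A'=W_A+\sum_{B:\,A\cup B=e}D_{AB},\qquad D_{AB}=(\psi_tW_B)^{R\cup A},\qquad \mathbb ED_{AB}=0.\tag{2}$$
Let $X_{AB}=\gamma^{|R|+|A|}\|D_{AB}\|^2$. We claim the following bounds.

| Case | $\mathbb EX_{AB}$ is at most | $\mathbb EX_{AB}^3$ is at most |
|---|---|---|
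| $B\ne e$ | $\kappa\gamma f_B$ | $(\kappa\gamma)^3f_B^3$ |
| $B=e$, $A\ne e$ | $\kappa\gamma f_e$ | $\kappa^2\gamma f_e^3$ |
| $A=B=e$ | $\kappa f_e$ | $\kappa f_e^3$ |

If $B\ne e$, then $W_B$ does not depend on one of $g(u),g(v)$, and $\psi_t^2$ averages to $(k-1)\theta^2$ over that coordinate. So $\|D_{eB}\|^2\le\kappa\|W_B\|^2$. The only other case with $B\ne e$ has $A$ and $B$ as the two singletons. There each character has a single image, and $\|D_{AB}\|^2=\theta^2\|W_B\|^2$. In both cases $X_{AB}\le\kappa\gamma f_B$ always.

If $B=e$, group the characters into cosets of the subgroup generated by $\omega^{g(u)-g(v)}$. Each coefficient of $D_{Ae}$ has the form $\theta\sum_{j\neq0}\omega^{-jY_t}c_j$, where the $c_j$ are the coefficients of $W_e$ at the other characters in its coset. Its squared modulus has mean $\theta^2\sum|c_j|^2$ and is always at most $k\theta^2\sum|c_j|^2$.

For $A\ne e$, each coset contains at most one character with support $R\cup A$. This gives $\mathbb EX_{Ae}\le\theta^2\gamma^{-2}f_e\le\kappa\gamma f_e$ and $X_{Ae}\le\kappa\gamma^{-2}f_e\le\sqrt\kappa f_e$. For $A=e$, each coset contains at most $k$ such characters. This gives $\mathbb EX_{ee}\le\kappa f_e$ and $X_{ee}\le\lambda^2f_e\le f_e$. The table follows.

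The Hessian of $\|w\|^6$ has norm at most $30\|w\|^4$. So Taylor's theorem and (2) give, for an absolute constant $C_0\ge 1$,
$$\mathbb E(f_A')^3\le f_A^3+C_0\sum_{B:\,A\cup B=e}\big(f_A^2\,\mathbb EX_{AB}+\mathbb EX_{AB}^3\big).\tag{3}$$

*Step 2: the denominators.* Let $A\cup B=e$. If $F\subseteq G_{t-1}$ is admissible for $R\cup B$, then $F\cup\{e\}$ is admissible for $R\cup A$ and has at most $2-|B|$ new endpoints. Since $e$ was not queried before, these sets are not counted in $\varphi_A$. Thus $\varphi_A'\ge\varphi_A+\beta\gamma^{2-(|A|+|B|)/2}\varphi_B$. In particular,
$$\varphi_A'\ge\varphi_A+\tau\varphi_B,\qquad \varphi_e'\ge(1+\beta)\varphi_e.\tag{4}$$
By (2), (4) and induction, $\varphi=0$ implies $f=0$. We may therefore omit the error terms below in which a denominator vanishes.

*Step 3: comparison.* Let $U_A=f_A^3/\varphi_A$. Let $\Gamma_A=U_A-f_A^3/\varphi_A'\ge0$ be the amount gained from the larger denominator, and put $\Sigma=\sum_A(\Gamma_A+\tau^2U_A)$. We show that each error term of (3), divided by $\varphi_A'$, is at most $2\Sigma/K$.

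Take $A\ne B$ with $A\cup B=e$, and let $\rho=\varphi_B/\varphi_A$. Applying (4) in both directions,
$$\Gamma_A+\tau^2U_A\ge\frac{\tau(\rho+\tau)}{1+\tau\rho}U_A,\qquad \Gamma_B\ge\frac{\tau}{\rho+\tau}U_B.$$
Therefore
$$\frac{\tau f_A^2f_B}{\varphi_A'}\le\frac{\tau\rho^{1/3}}{1+\tau\rho}U_A^{2/3}U_B^{1/3}\le(\Gamma_A+\tau^2U_A)^{2/3}\Gamma_B^{1/3}\le\Sigma .$$
Since $\kappa\gamma=\tau/K$, this gives $f_A^2\,\mathbb EX_{AB}/\varphi_A'\le\Sigma/K$.

For $B\ne e$, the table and (4) give $\mathbb EX_{AB}^3/\varphi_A'\le\tau^2U_B/K^3\le\Sigma/K$. Every remaining term has $B=e$ and is at most $\kappa U_e$. By (4) we have $\Gamma_e\ge\beta U_e/2$, so $\kappa U_e\le2\Sigma/K$.

There are nine pairs $(A,B)$, each with two error terms. With $K=36C_0$ we obtain
$$\mathbb E\sum_A\frac{(f_A')^3}{\varphi_A'}\le\sum_A(U_A-\Gamma_A)+\Sigma=(1+\tau^2)\sum_AU_A.\qquad∎$$

Now let $T\le cm^2$ with $c$ small. Since $m\le2\ln k/\kappa$, we have $\beta^2T\le4K^2c\ln^2k$, and so $\tau^2T=O(c)$. Multiplying the bounds $\beta\le2K\sqrt c\ln k$ and $\beta\le K/k$ shows that $\beta\le1/16$. Lemma 2.8 then gives $\mathbb E_{\mathbf Q}\Psi_T=O(1)$. Lemma 2.2 gives $\varphi_{G_T}(\{a,b\})=O(\sqrt c)$ for every possible $G_T$. Hence
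$$\mathbb E_{\mathbf Q}f_T(\{a,b\})^3=O(\sqrt c).$$

If $\hat\Delta$ is the output, the success probability is $\mathbb E_{\mathbf Q}\mathbb E_g\big[W_T(g)\mathbf 1[g(a)-g(b)=\hat\Delta]\big]$. The indicator minus $1/k$ has norm at most $k^{-1/2}$, and all its characters have support $\{a,b\}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Pr[\text{success}]\le\frac1k+k^{-1/4}\,\mathbb E_{\mathbf Q}f_T(\{a,b\})^{1/2}\le\frac1k+O(c^{1/12})\,k^{-1/4}.\tag{5}$$

**Intermediate Bias.** We next prove part 2. After renaming $\varepsilon$, we may assume $T\le2(1-\varepsilon)^2m^2$ with $\varepsilon\le1/2$. Let $\eta=\min\{1/100,\ \varepsilon/10,\ 1/(2d_0)\}$, with $d_0$ from Lemma 2.3. Assume that $1\le\lambda\le k^\eta$ and that $k$ is large in terms of $\varepsilon$. Then
$$d_0\le d\le\log_2k,\qquad k^{1-\eta}\le m\le dk,\qquad \theta^2T\le2d^2,\qquad k\theta^2\le k^{2\eta-1}.$$

Fix $g(a)$ and $g(b)$, and let $\mathbf P$ be the resulting law of the answers $Y$. We will show that
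$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le2k^{2\eta-1/4}.\tag{6}$$
Since $\mathbf Q$ does not depend on $g(a)$ or $g(b)$, Pinsker's inequality then bounds the success probability by $1/k+o(1)$.

*Two posterior samples.* Define
$$\chi_t(u,v)=k\sum_x\Pr[g(u)-g(v)=x\mid Y_1,\dots,Y_t]^2-1 .$$
For each pair this is a nonnegative submartingale. Given the past, $Y_t$ has $\chi^2$-divergence $\theta^2\chi_{t-1}(e_t)$ from the uniform law. The queries are distinct and each is determined by the past, so the chain rule gives
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le\theta^2\sum_t\mathbb E\chi_{t-1}(e_t)\le\theta^2\sum_{u<v}\mathbb E\chi_T(u,v).$$

Let $H_t$ indicate that query $t$ is a hit. Draw a second sample $(g',H')$ from the posterior of $(g,H)$ given $Y$, and put $h=g-g'$. Then $\mathbb E\chi_T(u,v)=k\Pr[h(u)=h(v)]-1$.

Call $a$ and $b$ *active* from the start. Any other node becomes active at its first query with $H_t=1$ or $H_t'=1$. Given $(Y,H,H')$, the labels of the nodes that never become active are uniform and independent of all other labels. Hence
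$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le k\theta^2\,\mathbb EX,\qquad X=\sum_{u<v\text{ active}}\Big(\mathbf 1[h(u)=h(v)]-\frac1k\Big).$$
We always have $X\le(2T+2)^2\le k^5$. So (6) follows once we show that $\Pr[X>k^{3/4}]\le k^{-5}$.

*A change of measure.* A *history* consists of $Y,H,H'$ and the labels $g,g'$ of the active nodes. A query is *inner* if both endpoints are already active, and a *double hit* if $H_t=H_t'=1$. Define a law $\mathbf R$ on histories by running the algorithm as follows. At step $t$, draw $H_t$ and $H_t'$ independently from $\mathrm{Bernoulli}(\theta)$.

- If both are zero, answer uniformly at random.
- Otherwise, give each inactive endpoint independent uniform labels $g,g'$. For a double hit that is not inner, condition these on $h(u_t)=h(v_t)$. Answer according to $g$ if $H_t=1$, and according to $g'$ if not.

Let $Z=d\mathbf P/d\mathbf Q$ and $\Lambda=\prod_{t:H_t=1}k\mathbf 1[Y_t=g(u_t)-g(v_t)]$, and define $\Lambda'$ likewise from $(g',H')$. The true law of $(g,H,g',H',Y)$ has density $\Lambda\Lambda'/Z$ with respect to the product of the priors and $\mathbf Q$. Comparing factors step by step, the true law of the history has density $w/Z$ with respect to $\mathbf R$, where
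$$w=\prod_{t\text{ an inner double hit}}k\mathbf 1[h(u_t)=h(v_t)].$$

Let $\mathcal G$ be the event that at most $N=17d^2k$ nodes become active, and that every set of $s\ge\sqrt k$ nodes spans at most $(1-\varepsilon/2)ds$ queries with $H_t=1$. Lemma 2.3, applied to each sample, shows that $\mathcal G$ fails with probability at most $k^{-7}$. Also $\Pr[Z<k^{-7}]\le k^{-7}$. Therefore
$$\Pr[X>k^{3/4}]\le2k^{-7}+k^7\,\mathbb E_{\mathbf R}\big[w;\ \mathcal G,\ X>k^{3/4}\big].\tag{7}$$
For $j\in\mathbb Z_k$, let *class* $j$ be the set of active nodes with $h=j$. Put $M=k^{1/10}$. We split the expectation in (7) according to whether some class ends with more than $M$ nodes.

*Case 1: some class exceeds $M$.* Fix the set $\mathcal B$ of classes that end with more than $k^{1/20}$ nodes, and fix their final sizes $s_j$. Their sum $\sigma$ satisfies $M<\sigma\le N$. Let $\mathcal E$ be the event that $\mathcal G$ holds with these data.

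Call $j\in\mathcal B$ *huge* if $s_j>k^{1-3\eta}$. For $j\in\mathcal B$ put $x_j=s_jk^{-\eta}$, and let $\bar x=\sum_jx_j=\sigma k^{-\eta}\le k$. Obtain $\tilde w$ from $w$ by including two further kinds of factors:

- a factor $x_j$ whenever a node joins a class $j\in\mathcal B$;
- a factor $1/(1+\lambda)$ for each inner query within a huge class that has $H_t=1$.

Under $\mathbf R$, the conditional mean of the factor that one query contributes to $\tilde w$ is bounded as follows.

- For a query that is not inner, it is at most $(1+\bar x/k)^2\le1+3\bar x/k$ given a single hit, and at most $1+\bar x$ given a double hit. Since $1/k\le\theta$, the overall mean is at most $1+7\theta^2\bar x$.
- For an inner query between different classes, it is $1-\theta^2\le 1$.
- For an inner query within a huge class, it is $1-\theta+\theta\frac{1-\theta+\lambda}{1+\lambda}\le1$.
- For an inner query within any other class, it is at most $1+k\theta^2$.

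On $\mathcal E$ there are at most $Nk^{1/20}+\sigma k^{1-3\eta}$ queries of the last kind. So on $\mathcal E$ the product of all these bounds is at most
$$\exp\big(14d^2k^{-\eta}\sigma+17d^2k^{2\eta+1/20}+k^{-\eta}\sigma\big)\le e^{\sigma}.$$
Dividing $\tilde w$ by the running product of the bounds gives a nonnegative supermartingale. Hence $\mathbb E_{\mathbf R}[\tilde w;\mathcal E]\le e^\sigma$.

We now return to $w$. On $\mathcal G$, the hits in a huge class $j$ divide $\tilde w$ by at most $(1+\lambda)^{(1-\varepsilon/2)ds_j}=k^{(1-\varepsilon/2)s_j}$, while $x_j\ge k^{1-4\eta}$. Every other class in $\mathcal B$ has $x_j\ge k^\eta$. The nodes $a,b$ do not join a class during the process, which costs a factor of at most $k^2$. Thus $w\le k^{2-\eta\sigma}\tilde w$ on $\mathcal E$.

Given $\sigma$, there are at most $(kN+1)^{\sigma k^{-1/20}}\le e^\sigma$ choices for $\mathcal B$ and the sizes. So Case 1 contributes at most
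$$\sum_{\sigma>M}e^{2\sigma}k^{2-\eta\sigma}\le e^{-M}.$$

*Case 2: no class exceeds $M$.* Let $\mathcal E'$ be the event that this and $\mathcal G$ both hold. Let $J$ be the number of inner double hits. An inner query within a class multiplies $2^Jw$ by a factor of mean at most $1+2k\theta^2$. For every other query the mean is at most one. On $\mathcal E'$ there are at most $NM$ queries of the first kind, so the same supermartingale argument gives
$$\mathbb E_{\mathbf R}[2^Jw;\mathcal E']\le\exp(2k\theta^2NM)\le\exp(k^{0.13}).$$
Histories with $J>k^{0.15}$ therefore contribute at most $e^{-M}$. All other histories have $w\le\exp(k^{0.15}\ln k)$, and for them it suffices to bound a probability under $\mathbf R$.

Reveal the active nodes one at a time. Given the past, each new node has a uniform value of $h$, except for at most one node per double hit. A uniform node changes $X$ by an increment of mean zero. As long as no class exceeds $M$, every increment has absolute value at most $M$.

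The number of double hits is $\mathrm{Bin}(T,\theta^2)$, which exceeds $\sqrt k$ with probability at most $e^{-\sqrt k}$. Otherwise, the exceptional nodes and the pair $\{a,b\}$ add at most $M\sqrt k+1\le k^{3/4}/2$ to $X$. Apply Azuma's inequality to the first $N$ uniform increments, stopped when a class exceeds $M$. This gives
$$\mathbf R[\mathcal E',\,X>k^{3/4}]\le e^{-\sqrt k}+\exp\Big(-\frac{k^{3/2}}{8NM^2}\Big)\le\exp(-k^{1/4}).$$
So these histories also contribute at most $e^{-M}$.

The right side of (7) is now at most $2k^{-7}+3k^7e^{-M}\le k^{-5}$. This proves (6), and with it part 2.

**Large Bias.** Here we use the familiar fact that the answers on a forest are uniform (see, e.g., [WX26]). Fix an answer sequence, and let $F$ contain each edge of $G_T$ independently with probability $\theta$. Then
$$W_T(g)=\mathbb E_F\prod_{t:\,e_t\in F}k\mathbf 1[Y_t=g(u_t)-g(v_t)].$$
If $F$ has no cycle and no $a$–$b$ path, the product averages to one over the assignments with any prescribed value of $g(a)-g(b)$.

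The adjacency matrix of $G_T$ has Frobenius norm $\sqrt{2T}$. So $G_T$ has at most $(2T)^{\ell/2}$ cycles of length $\ell$, and at most that many $a$–$b$ paths of length $\ell$. If $x=\theta\sqrt{2T}\le1/2$, then $F$ contains a cycle or an $a$–$b$ path with probability at most $2\sum_{\ell\ge1}x^\ell\le4x$. Whatever $g(a)-g(b)$ is, each answer sequence therefore has probability at least $(1-4x)k^{-T}$. For $T\le cm^2$ this gives
$$\Pr[\text{success}]\le\frac1k+4\theta\sqrt{2T}\le\frac1k+4d\sqrt{2c},\tag{8}$$
which also holds trivially when $x>1/2$.

**Combining the Ranges.** Part 2 supplies $\eta$ and $k_0$ such that part 1 holds, with any $c\le1/2$, whenever $k\ge k_0$ and $1\le\lambda\le k^\eta$. If $\lambda\le1$, part 1 follows from (5). In all remaining cases $d\le\max\{1/\eta,\log_2k_0\}$, and it follows from (8). This proves Theorem 2.7. ∎

### 2.4 Concentration Inequalities

We now prove Lemmas 2.2 and 2.3. The first proof uses the following inequality, together with the decoupling and Gaussian comparison steps of [RV13].

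**Theorem 2.9 ([KS98]; see [BK13] for a proof).** *If $\xi\sim\mathrm{Bernoulli}(p)$ with $0<p<1/2$, then for all real $t$,*
$$\mathbb Ee^{t(\xi-p)}\le\exp\Big(\frac{(1-2p)t^2}{4\ln((1-p)/p)}\Big).$$

*Proof of Lemma 2.2.* Let $p=\gamma/4$. Give each node an independent copy $\zeta_u$ of $\zeta=4(\xi-p)$. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le4\gamma$ and $|\zeta|\le4$. For $j\ge2$,
$$\mathbb E\zeta^j=\gamma(1-p)\big((4-\gamma)^{j-1}+(-1)^j\gamma^{j-1}\big)\ge\gamma .$$
By Theorem 2.9, $\mathbb Ee^{t\zeta}\le e^{\sigma^2t^2/2}$ with $\sigma^2=32/\ln k$.

Let $\Pi=\prod_{uv\in G}(1+\beta\zeta_u\zeta_v)$, and expand it as a sum over $F\subseteq G$. All moments of $\zeta$ are nonnegative, so $\mathbb E\Pi\ge1$. Each $F$ admissible for $\{a,b\}$ contributes at least $\beta^{|F|}\gamma^{|V(F)|}$ to $\mathbb E[\zeta_a\zeta_b\Pi]$. Hence
$$\gamma\,\varphi_G(\{a,b\})\le\mathbb E[\zeta_a\zeta_b(\Pi-1)]\le4\gamma\sqrt{\mathbb E\Pi^2-1}.$$

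Since $\beta\le1/16$, we have $\Pi^2\le\exp(2\beta\sum_{uv\in G}\zeta_u\zeta_v)$. A random cut contains each edge with probability $1/2$. By Jensen's inequality, some cut therefore satisfies
$$\mathbb E\Pi^2\le\mathbb E\exp(4\beta\,y^{\top}Az),$$
where $A$ is its biadjacency matrix and $y,z$ list the variables on its two sides. Replacing $y$, and then $z$, by vectors of independent $N(0,\sigma^2)$ variables can only increase the right side. The singular values $s_j$ of $A$ satisfy $\sum_js_j^2\le T$, so the Gaussian integral gives
$$\mathbb E\Pi^2\le\prod_j(1-16\beta^2\sigma^4s_j^2)^{-1/2}\le(1-x)^{-1/2}\le1+x.\qquad∎$$

*Proof of Lemma 2.3.* The number of hits is binomial with mean at most $2dm$, so it exceeds $4dm$ with probability at most $e^{-dm/2}$. When it does not, the claim is trivial for $s>8dm$, and at most $8dm$ nodes meet a hit. List the nodes in the order in which they first meet one.

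Fix a set of $s$ positions among the first $\lfloor8dm\rfloor$ in this list. Call a query *relevant* if both its endpoints already occupy such positions when it is made. Relevance is decided before the hit coin is tossed, and at most $\min(s^2/2,T)$ queries are relevant. So the number of relevant hits is dominated by a binomial variable with mean at most
$$\theta\min(s^2/2,T)\le ds\min\Big(1-\varepsilon,\ \frac{s}{2m}\Big).$$
Here we used $\min(s^2/2,T)\le s\sqrt{T/2}$.

Put $z=(1-2\varepsilon/3)ds$, $y_0=\frac{1-\varepsilon}{1-2\varepsilon/3}<1$ and $y=\min(y_0,s/m)$. The mean is at most $yz$. By the Chernoff bound, there are at least $z$ relevant hits with probability at most
$$(ye^{1-y})^z\le\exp\big(-c_\varepsilon ds(1+\ln(1/y))\big).$$
The constant $c_\varepsilon>0$ exists because $(y-1-\ln y)/(1-\ln y)$ is bounded away from zero on $(0,y_0]$. There are at most $(8edm/s)^s\le(22d/y)^s$ sets of positions. For $d\ge d_0(\varepsilon)$ the union bound over them is at most $e^{-s}$, and the sum over $s\ge s_0$ is at most $2e^{-s_0}$.

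Finally, take any set of $s$ nodes with $s_0\le s\le8dm$, and extend the positions of its listed nodes to a set of $s$ positions. Each hit inside the node set is either relevant or the first hit of one of its nodes. So the set spans at most $z+s\le(1-\varepsilon/2)ds$ hits, provided that $d_0\ge6/\varepsilon$. ∎

## 3 Conclusion

Given enough items, learning one difference at constant error takes $\Theta(m^2)$ queries, with or without adaptivity. When $k\delta\to\infty$ and $k\delta=k^{o(1)}$, querying a clique is optimal even in the leading constant.

Three questions remain open. We have not determined the leading constant in the other ranges. At error probability $n^{-2}$, our upper and lower bounds differ by a factor of $\log n$. Finally, Algorithm 1 uses exhaustive search, and our results do not determine the query complexity of polynomial-time algorithms for growing $k$.
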